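# Universal Resampling Based Estimation of Continuous Generative Models from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory is observed from a model that can only be simulated. We assume a locally compact separable metric parameter space and a simulator that is almost surely continuous at each parameter, but no independence, stationarity or mixing. We construct one model-independent ranking function whose confidence regions have exact coverage. Suppose that some method can consistently estimate a continuous function of the parameter. Then the values of that function on our regions, within any compact set, contract almost surely to the truth. The minimum rank estimate, penalized on noncompact spaces, is also consistent for it. The number of resamplings may tend to infinity arbitrarily slowly. In contrast, no estimator that makes finitely many simulator calls is universally consistent, even on $[0,1]$. On compact spaces, however, such an estimator can converge with any prescribed probability below one.

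## I. Introduction

A generative model is often much easier to run than to analyse, so we would like to draw inferences from its runs alone. Ranking the observed sample among simulated ones gives confidence regions with exact coverage. This principle underlies Monte Carlo test inversion [1][2] and the resampling methods of [3][4].

Novák [5] proposed it as a general framework for black box models. A single sample is observed, which need not consist of independent observations. The reference variable that is ranked should use no knowledge of the model, and a point estimate is obtained by minimizing the rank. Coverage holds in this generality. Consistency is treated there only for i.i.d. data, one false parameter at a time, and not for the point estimate.

Other guarantees for simulation based methods also rely on the structure of the data. They assume independence [6][7], weak dependence [8], or summary statistics that converge and identify the parameter [9]. Test statistics can be learned from simulations [10], but we know of no result showing that a learned statistic succeeds whenever success is possible.

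Even for a known model, the standard methods lack this property. Maximum likelihood can fail where other estimators work [11][12], and Doob's theorem on Bayes estimates leaves out a null set of parameters [13][14]. The existence of consistent procedures has been studied for i.i.d. models [15][16], for ergodic processes [17][18], and through the orthogonality of mixtures [19][20]. The procedures obtained there are built from the distributions of the model.

Our goal is to show that a single black box method works whenever any method does. Assume that the parameter space is locally compact and that the simulator is almost surely continuous at each parameter. We construct a rank that takes finitely many calls to evaluate, and prove the following.

- Its exact regions contract almost surely, within compact sets, in every continuous function of the parameter that can be estimated at all. The minimum rank estimate, penalized on noncompact spaces, is consistent in probability for all these functions (Theorem IV.3).
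- Its test of a given parameter is strongly consistent whenever consistent tests exist at all levels (Theorem IV.4).
- On a cube, with enough resamplings, its regions match the accuracy of any estimator up to a factor of 16, at the cost of logarithmic factors in the error probability. For stable simulators with a finite description, polynomially many calls suffice in fixed dimension (Theorem IV.5).
- No finite search can replace the global minimization of the rank (Theorem V.1). On compact spaces, a finite search does succeed with probability $1-\delta$ for any prescribed $\delta>0$ (Theorem V.2).

The tools have classical origins: the duality between tests and mixtures of Kraft and Le Cam [19], estimation through tests [21], identification by enumeration [22], Wald's covering argument [23], and Occam bounds [24]. Our normalization is the soft-rank e-value of [25].

The new difficulty is that finitely many runs never certify a learned test, because the modulus of continuity of the model is unknown. Any number of the learned tests may be wrong at any stage. We combine them so that the wrong ones can neither spoil the coverage nor mask the correct ones.

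## II. Tests Between Sets of Parameters

### A. The Model

Let $\mathcal X$ be a Polish space, $\Theta$ a locally compact separable metric space, and $Q$ a distribution on a standard Borel seed space $\mathcal Q$. A *black box* is a Borel map $G:\Theta\times\mathcal Q\to\mathcal X^{\mathbb N}$. A call returns a finite initial segment of $G(\theta,\xi)$.

We write $\mathbb P_\theta$ for the law of $G(\theta,\xi)$ when $\xi\sim Q$, and $\mathbb P_\theta h$ for the expectation of $h$ under it. A prior $\mu$ gives the mixture $\mathbb P_\mu=\int\mathbb P_\theta\,d\mu(\theta)$. We observe the first $n$ coordinates of one trajectory $S^{(0)}\sim\mathbb P_{\theta^*}$. The following is assumed throughout.

**Assumption (C).** *For every $\theta$ and $Q$-almost every $\xi$, each coordinate of $G(\cdot,\xi)$ is continuous at $\theta$.*

The null set may depend on $\theta$. Thus (C) covers continuous recursions, including chaotic ones. It also covers discrete samplers such as

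$$X_t=\mathbb I\{u_t\le F_t(\theta,X_1,\dots,X_{t-1})\},\tag{II.1}$$

where the $u_t$ are independent uniform variables and $F_t$ is continuous in $\theta$. By bounded convergence, (C) makes $\theta\mapsto\mathbb P_\theta h$ continuous for every bounded continuous $h$.

Probability spaces are completed, so that suprema of Borel functions over Borel sets of parameters are measurable. Estimators may be randomized and universally measurable.

**Definition II.1.** *A continuous map $\gamma$ from $\Theta$ to a separable metric space $(\Gamma,\rho)$ is estimable if there are estimators $\tilde\gamma_n$, based on the first $n$ observations, with $\tilde\gamma_n\to\gamma(\theta)$ in probability under every $\mathbb P_\theta$. They may use complete knowledge of the model.*

**Definition II.2.** *A task is a triple $(U,V,a)$, where $U,V\subset\Theta$ are nonempty compact sets and $0<a<1$. A test $h:\mathcal X^{\mathbb N}\to[0,1]$ solves it if*

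$$\sup_{\theta\in U}\mathbb P_\theta h\le a,\qquad \sup_{\theta\in V}\mathbb P_\theta(1-h)\le a.\tag{II.2}$$

*The task is feasible at horizon $N\in\mathbb N\cup\{\infty\}$ if, for all priors $\mu$ on $U$ and $\nu$ on $V$, some Borel test $\varphi$ of the first $N$ observations has $\mathbb P_\mu\varphi<a$ and $\mathbb P_\nu(1-\varphi)<a$. The sets $U,V$ are orthogonal if $\mathbb P_\mu\perp\mathbb P_\nu$ for all such priors.*

If $U,V$ are orthogonal, then $(U,V,a)$ is feasible at horizon $\infty$ for every $a$.

### B. A Countable Library

For each $n$, take a countable base of $\mathcal X^n$ that is closed under finite unions. Let $\mathcal H_0=\{0,1\}$. Let $\mathcal H_n$ consist of the rational convex combinations of members of $\mathcal H_{n-1}$ and of the functions
$$x\mapsto\min\{1,\ i\operatorname{dist}(x,O^c)\},$$
where $i\in\mathbb N$ and $O$ belongs to the base. We view these as functions of the trajectory and put $\mathcal H_\infty=\bigcup_n\mathcal H_n$. The *library* is a fixed enumeration $h_1,h_2,\dots$ of $\mathcal H_\infty$, with repetitions allowed.

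For every finite measure $R$, each Borel test $\varphi$ of the first $N$ observations is an $L^1(R)$-limit of members of $\mathcal H_N$. For indicators and finite $N$ this follows from outer regularity. A general test is uniformly approximated by $r^{-1}\sum_{i=1}^r\mathbb I\{\varphi\ge i/r\}$. The case $N=\infty$ follows by martingale convergence.

The next lemma is a version of the Kraft–Le Cam argument [19] for continuous tests.

**Lemma II.3.** *A task that is feasible at horizon $N$ is solved by a member of $\mathcal H_N$.*

*Proof.* Let $W$ be the disjoint union of $U$ and $V$. For $h\in\mathcal H_N$, define $F_h\in C(W)$ as $\mathbb P_\theta h-a$ on $U$ and $\mathbb P_\theta(1-h)-a$ on $V$. The closure of $\{F_h\}$ is convex.

If no $h$ solves the task, this closure misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems then give a probability measure $t\mu+(1-t)\nu$ on $W$ such that
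$$t(\mathbb P_\mu h-a)+(1-t)\big(\mathbb P_\nu(1-h)-a\big)\ge0\qquad\text{for all }h\in\mathcal H_N.$$
Take $\varphi$ as in Definition II.2 and approximate it in $L^1(\mathbb P_\mu+\mathbb P_\nu)$. We obtain an $h$ for which both brackets are negative, a contradiction. □

## III. The Estimation Framework

The construction depends only on $\Theta$, $\mathcal X$ and an integer $m\ge2$. It uses training seeds $\eta_1,\eta_2,\dots\sim Q$, resampling seeds $\xi_1,\xi_2,\dots\sim Q$, and variables $\zeta_0,\zeta_1,\dots$ uniform on $[0,1]$. These are independent of each other and of the data. They are drawn once and kept fixed for all $\theta$, $n$ and $m$.

### A. Learning the Tests

Consider the closed balls with rational radii and centres in a countable dense subset of $\Theta$. Let $\mathcal K$ be the countable family of nonempty finite unions of those balls that are compact. By local compactness,

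$$K\subset O,\ \ K\ne\emptyset\text{ compact},\ \ O\text{ open}\quad\Longrightarrow\quad K\subset U\subset O\text{ for some }U\in\mathcal K.\tag{III.1}$$

Enumerate $\mathcal K\times\mathcal K$ as $(U_q,V_q)_{q\ge1}$ and put $\omega_q=1/(q(q+1))$. For all $q,l\ge1$ we use the following tasks, with $a=2^{-l}$.

- **T1)** $(U_q,V_q,a)$, with weight $\omega_q\omega_l/3$.
- **T2)** $(\{\theta\},V_q,a)$ for each $\theta\in\Theta$, with weight $\omega_q\omega_l/3$.
- **T3)** If $\Theta=[0,1]^d$, also $(U,V,a)$ for each *neighbouring pair of order $q$*, with weight $12^{-d}\omega_q\omega_l/3$. Such a pair consists of disjoint closed dyadic cubes of side $2^{-q}$ whose parent cubes intersect.

A task is *active* if $q,l\le m$. Write $U_\tau$ for the first set of task $\tau$ and $w_\tau$ for its weight. A point lies in at most $2^d$ cubes of each order, and each cube has at most $6^d$ partners. Hence

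$$\sum_{\tau:\ \theta\in U_\tau}w_\tau\le1\qquad\text{for every }\theta.\tag{III.2}$$

Fix a dense sequence in each set that occurs in a task. For a cube in T3, choose it so that its first $2^{dr}$ terms include a point of each of its $2^{dr}$ congruent dyadic subcubes, for every $r$. Put
$$\widehat{\mathbb P}_\theta h=\frac1m\sum_{i=1}^m h(G(\theta,\eta_i)).$$

**Definition III.1.** *An index $j\le\exp(m^{1/4})$ passes the task $\tau=(U,V,a)$ if $h_j\in\mathcal H_n$ and*

- *$\widehat{\mathbb P}_\theta h_j\le a+m^{-1/4}$ at the first $m$ points of $U$;*
- *$\widehat{\mathbb P}_\theta(1-h_j)\le a+m^{-1/4}$ at the first $m$ points of $V$.*

*Let $j_\tau$ be the least passing index. If there is none, put $j_\tau=\infty$ and $h_\infty=0$.*

Call the training of $\tau$ *accurate* if, at these $2m$ points, $|\widehat{\mathbb P}_\theta h_j-\mathbb P_\theta h_j|\le m^{-1/4}$ for all $j\le\exp(m^{1/4})$. This event does not depend on $n$. By Hoeffding's inequality, it fails with probability at most

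$$4m\exp\big(m^{1/4}-2\sqrt m\big)\le4me^{-\sqrt m}.\tag{III.3}$$

We write $(n,m)\to(N,\infty)$ for two kinds of limit. If $N$ is finite, then $n=N$ and $m\to\infty$. If $N=\infty$, then $\min(n,m)\to\infty$, with no relation between the two.

**Lemma III.2.** *Let $j_\tau^N$ be the least index of a member of $\mathcal H_N$ that solves $\tau$, or $\infty$ if there is none. For each task, almost surely, $j_\tau\to j_\tau^N$ in $\mathbb N\cup\{\infty\}$ as $(n,m)\to(N,\infty)$.*

*Proof.* By (III.3) and the Borel–Cantelli lemma, the training is almost surely accurate for all large $m$. Fix $j$ with $h_j\in\mathcal H_N$; other indices never pass.

If $h_j$ solves $\tau$, then $j$ eventually always passes. Otherwise, by continuity, one of the bounds in (II.2) is violated at a point of the corresponding dense sequence. That point is eventually inspected, and the violation eventually exceeds $2m^{-1/4}$. From then on $j$ fails. □

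The lemma gives no way of telling whether a task has reached its limit. The reference variable must therefore tolerate wrong tests.

### B. Resampling and Ranking

Put $S_\theta^{(0)}=S^{(0)}$ and $S_\theta^{(i)}=G(\theta,\xi_i)$ for $1\le i<m$. Define the *flags* and their pooled frequency by
$$f_\tau^{(i)}(\theta)=\mathbb I\big\{\zeta_i<h_{j_\tau}(S_\theta^{(i)})\big\},\qquad \bar f_\tau(\theta)=\frac1m\sum_{i=0}^{m-1}f_\tau^{(i)}(\theta).$$
The flag $f_\tau^{(0)}$ of the original sample does not depend on $\theta$.

**Definition III.3.** *With $0/0=0$, the universal reference variable is*

$$Z_\theta^{(i)}=\sum_{\tau\text{ active}:\ \theta\in U_\tau}w_\tau\,\frac{f_\tau^{(i)}(\theta)}{\bar f_\tau(\theta)}.\tag{III.4}$$

*Ordering pairs lexicographically, define*

$$p(\theta)=\frac1m\#\big\{0\le i<m:\ (Z_\theta^{(i)},\zeta_i)\ge(Z_\theta^{(0)},\zeta_0)\big\},\qquad \tilde\Theta_\alpha=\{\theta:p(\theta)>\alpha\}.\tag{III.5}$$

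The normalized rank in the sense of [5] is $\mathcal R_\theta^{(m)}=1+1/m-p(\theta)$. Tasks that differ only in $a$ share their training runs. One evaluation therefore takes $O(m^3)$ calls of length $n$, with a constant depending on $d$ when T3 is used.

**Proposition III.4.** *For all $n$ and $m$:*

I.) *If $\mathbb P_\theta=\mathbb P_{\theta^*}$, then $p(\theta)$ is uniform on $\{1/m,\dots,1\}$. In particular, $\mathbb P(\theta^*\in\tilde\Theta_\alpha)\ge1-\alpha$, with equality if $\alpha m$ is an integer.*

II.) *If $\tau$ is active and $f_\tau^{(0)}=1$, then*

$$p(\theta)\le\bar f_\tau(\theta)/w_\tau\qquad\text{for every }\theta\in U_\tau.\tag{III.6}$$

*Proof.* Given the training seeds, the pairs $(S_\theta^{(i)},\zeta_i)$ in part I are i.i.d. Formula (III.4) commutes with their permutations. The pairs $(Z_\theta^{(i)},\zeta_i)$ are thus exchangeable and almost surely distinct, which proves I.

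By (III.2), $\sum_iZ_\theta^{(i)}\le m$. At least $mp(\theta)$ of these nonnegative terms are at least $Z_\theta^{(0)}$, so $p(\theta)Z_\theta^{(0)}\le1$. In part II we have $Z_\theta^{(0)}\ge w_\tau/\bar f_\tau(\theta)$. □

Inequality (III.6) is deterministic and involves a single task. It holds however badly the other tasks have been learned.

For the point estimate, fix compact sets $K_1\subset K_2\subset\cdots$ with union $\Theta$, taking $K_1=\Theta$ if $\Theta$ is compact. Put $\kappa(\theta)=1/\min\{i:\theta\in K_i\}$ and choose

$$\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta}\ \kappa(\theta)p(\theta).\tag{III.7}$$

The objective is positive and has finitely many values above any positive number, so the maximum is attained. It is jointly Borel in the parameter, the data and the seeds. The Jankov–von Neumann theorem [26, Theorem 18.1], applied to its level sets, gives a universally measurable maximizer. For compact $\Theta$, (III.7) is the minimum rank estimate proposed in [5].

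## IV. Asymptotic Behavior

### A. Uniform Convergence

First we show that the rank inherits the performance of every feasible task. The supremum over the parameter is inside the probability, with the seeds fixed.

**Theorem IV.1.** *Assume (C). Let $\tau=(U,V,a)$ be one of the tasks T1–T3, feasible at horizon $N$, and let $\theta^*\in V$. With probability at least $1-a$,*

$$\limsup_{(n,m)\to(N,\infty)}\ \sup_{\theta\in U}p(\theta)\le a/w_\tau.\tag{IV.1}$$

*Proof.* By Lemmas II.3 and III.2, almost surely $h_{j_\tau}$ eventually equals a nonrandom solver $h$. The event $\{\zeta_0<h(S^{(0)})\}$ has probability at least $1-a$. In view of (III.6), it suffices to show that $\limsup\sup_U\bar f_\tau\le a$ almost surely.

Put $f_\theta(\xi,\zeta)=\mathbb I\{\zeta<h(G(\theta,\xi))\}$ and fix $\theta\in U$. Almost surely $G(\cdot,\xi)$ is continuous at $\theta$ and $\zeta\ne h(G(\theta,\xi))$. The supremum of $f_{\theta'}$ over a shrinking ball around $\theta$ therefore decreases almost surely to $f_\theta$.

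Given $\varepsilon>0$, each $\theta\in U$ thus lies in an open ball $B$ with $\mathbb E\sup_{\theta'\in B}f_{\theta'}\le a+\varepsilon$. Cover $U$ by finitely many such balls and apply the strong law of large numbers to each supremum. The original sample contributes at most $1/m$ to $\bar f_\tau$. Letting $\varepsilon\to0$ along a sequence finishes the proof. □

**Corollary IV.2.** *Let $\theta^*\in V\in\mathcal K$, and let $U$ be a member of $\mathcal K$ or a singleton. If $U$ and $V$ are orthogonal, then $\sup_Up\to0$ almost surely as $\min(n,m)\to\infty$.*

*Proof.* Apply Theorem IV.1 to $(U,V,2^{-l})$ for every $l$. By the Borel–Cantelli lemma, almost surely the limit superior is at most $3l(l+1)2^{-l}/\omega_q$ for all large $l$, where $q$ is fixed. □

### B. Increasing Sample Size

We can now state the main result. The construction does not involve $\gamma$, so the user need not know which features of the parameter are estimable.

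**Theorem IV.3** (Universal consistency)**.** *Let $\Theta$ be a locally compact separable metric space, assume (C), and let $\gamma:\Theta\to\Gamma$ be continuous. With limits taken as $\min(n,m)\to\infty$, the following are equivalent.*

a) *$\gamma$ is estimable.*

b) *Any two nonempty compact sets with disjoint images under $\gamma$ are orthogonal.*

c) *For every $\theta^*$, almost surely, for all compact $K\subset\Theta$ and all $\alpha,\varepsilon>0$, eventually*

$$\tilde\Theta_\alpha\cap K\subset\{\theta:\rho(\gamma(\theta),\gamma(\theta^*))<\varepsilon\}.\tag{IV.2}$$

d) *For every $\theta^*$, $\gamma(\hat\theta)\to\gamma(\theta^*)$ in probability.*

*Proof.* a) ⇒ b). The compact images $\gamma(U)$ and $\gamma(V)$ are at some distance $2\varepsilon>0$. Let $\varphi_n$ be the conditional probability, given the data, that $\operatorname{dist}(\tilde\gamma_n,\gamma(V))<\varepsilon$. Then $\mathbb P_\theta\varphi_n$ tends to $0$ on $U$ and to $1$ on $V$. By bounded convergence, $\mathbb P_\mu\varphi_n\to0$ and $\mathbb P_\nu\varphi_n\to1$ for all priors $\mu$ on $U$ and $\nu$ on $V$. Hence $\mathbb P_\mu\perp\mathbb P_\nu$.

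b) ⇒ c). Almost surely, the conclusion of Corollary IV.2 holds for all of the countably many orthogonal pairs $U,V\in\mathcal K$ with $\theta^*\in V$. Write $D(\theta)=\rho(\gamma(\theta),\gamma(\theta^*))$. If $K\cap\{D\ge\varepsilon\}$ is nonempty, (III.1) gives $U,V\in\mathcal K$ with

$$K\cap\{D\ge\varepsilon\}\subset U\subset\{D>\varepsilon/2\},\qquad\theta^*\in V\subset\{D<\varepsilon/2\}.\tag{IV.3}$$

These sets are orthogonal by b), so eventually $p\le\alpha$ throughout $U$.

c) ⇒ d). Fix $\alpha\in(0,1)$, and put $c=\alpha\kappa(\theta^*)$ and $K=\{\kappa\ge c\}$. This set is compact. With probability at least $1-\alpha$ we have $p(\theta^*)>\alpha$, and hence $\kappa(\hat\theta)p(\hat\theta)>c$. Both factors are at most one, so $\hat\theta\in\tilde\Theta_c\cap K$. By c), $\limsup\mathbb P(D(\hat\theta)\ge\varepsilon)\le\alpha$, and $\alpha$ is arbitrary.

d) ⇒ a). Take $\tilde\gamma_n=\gamma(\hat\theta)$ with $m=n+1$. □

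*Remark.* Condition b) holds if there is a Borel function of the infinite trajectory that equals $\gamma(\theta)$ almost surely under each $\mathbb P_\theta$. This is the hypothesis of Doob's theorem. Here it gives consistency at every parameter, without a likelihood. Conditions like b) are familiar from the theory of known models [14][19][20]. The contribution is that one black box procedure attains c) and d).

*Example.* If every $\mathbb P_\theta$ is stationary and ergodic, then $\gamma(\theta)=\mathbb P_\theta$ is estimable in the weak topology. Within compact sets, the regions eventually lie in every neighbourhood of $\{\theta:\mathbb P_\theta=\mathbb P_{\theta^*}\}$. Each member of this set is covered with the prescribed probability.

*Example.* In the Neyman–Scott model [11], observation $t$ is a pair of independent $\mathcal N(\mu_t,\sigma^2)$ variables. With $\sigma\in[1,2]$ and $|\mu_t|\le1$, the parameter space $[1,2]\times[-1,1]^{\mathbb N}$ is compact and metrizable, and the usual sampler satisfies (C). The differences within the pairs show that $\sigma$ is estimable. The minimum rank estimate of $\sigma$ is therefore consistent, although maximum likelihood is not.

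Testing a single parameter requires a weaker condition, and the same rank attains it.

**Theorem IV.4** (Universal testing)**.** *Under the assumptions on $\Theta$ and $G$ in Theorem IV.3, fix $\theta$ and let $O=\{\theta':\mathbb P_{\theta'}\ne\mathbb P_\theta\}$. The following are equivalent.*

a) *For every $\alpha>0$ there are tests $\varphi_n$ of the first $n$ observations with $\limsup\mathbb P_\theta\varphi_n\le\alpha$ and $\mathbb P_{\theta'}\varphi_n\to1$ for all $\theta'\in O$.*

b) *$\mathbb P_\theta\perp\mathbb P_\nu$ for every prior $\nu$ on $O$.*

c) *For every $\theta^*\in O$, $p(\theta)\to0$ almost surely as $\min(n,m)\to\infty$.*

*Proof.* Under a), bounded convergence shows that the total variation distance between $\mathbb P_\theta$ and $\mathbb P_\nu$ is at least $1-\alpha$ for every $\alpha$. This gives b).

The set $O$ is open by (C), so each $\theta^*\in O$ lies in some $V\in\mathcal K$ contained in $O$. Under b), Corollary IV.2 applies to $\{\theta\}$ and $V$, which gives c).

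Under c), the tests $\mathbb I\{p(\theta)\le\alpha\}$ with $m=n+1$, averaged over the auxiliary randomness, satisfy a). □

*Remark.* Consistent tests of all parameters do not imply consistent estimation. In a standard example, the only informative observation is uniform on a horizontal or vertical section of the unit square, and $\Theta$ consists of two copies of $[0,1]$. Each section is null under all other parameters, so Theorem IV.4 applies everywhere. The uniform mixtures over the two copies coincide, so the orientation is not estimable.

The following examples explain the qualifications in these results.

1. *The set $K$ is needed in (IV.2).* Let $\Theta=\{0,1,2,\dots\}$ and $X_t=\mathbb I\{t=\theta\}$ for $t\ge1$. The parameter is estimable. Under $\theta^*=0$, any region with coverage $1-\alpha$ contains each $\theta>n$ with probability at least $1-\alpha$.

2. *A Polish parameter space is not enough.* Let $\Theta$ be the topological disjoint union of two sets of binary sequences: those with finitely many ones, made discrete, and all the others. Put $G(\theta,\xi)=\theta$, and let $\gamma$ indicate the first part. Condition b) of Theorem IV.3 holds. If $\gamma$ were estimable, it would be a pointwise limit of continuous functions on the Cantor space. It is nowhere continuous there, which contradicts Baire's theorem.

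3. *A fixed $m$ is not enough for contraction.* Let $\Theta=\{*\}\sqcup[0,1]^{m-1}$, with seeds uniform on $[0,1]$. Put $G(*,\xi)_t=0$ and $G(\theta,\xi)_t=\min_i|\xi-\theta_i|$ otherwise. One observation decides whether $\theta^*=*$. If it is, all $m$ samples coincide at $\theta=(\xi_1,\dots,\xi_{m-1})$. The rank there is uniform for any reference variable with independent random tie-breaking.

4. *Runs at other parameters are needed.* Consider the two-point models consisting of fair coin tossing and one deterministic sequence $x$. A test of the coin model that calls only the coin simulator has the same rejection probability $\varphi_n(x)$ in all of them. If $\varphi_n(x)\to1$ for every $x$, its type I error also tends to one.

### C. Increasing the Number of Resamplings

Now let $\Theta=[0,1]^d$ with the maximum norm, and fix $n$. We compare our regions with an arbitrary estimator, whose accuracy may vary with the parameter.

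To bound the number of calls, we use a quantitative form of continuity. Call $G$ *$L$-stable at horizon $n$* if, for each cube $B\subset\Theta$ of side $s$, its first $n$ outputs are constant on $B$ outside a set of seeds of probability at most $Ls$. The sampler (II.1) is $n\Lambda$-stable if each $F_t$ is $\Lambda$-Lipschitz in $\theta$.

**Theorem IV.5.** *Let $\Theta=[0,1]^d$, assume (C), and fix $n$ and $a=2^{-l}$. Suppose that an estimator $\tilde\theta$ based on $n$ observations and a positive $\frac1{16}$-Lipschitz function $\varepsilon$ satisfy*

$$\mathbb P_\theta\big(\|\tilde\theta-\theta\|\ge\varepsilon(\theta)\big)<a\qquad\text{for every }\theta.\tag{IV.4}$$

*Assume $\varepsilon^*:=\varepsilon(\theta^*)\le1/16$ and put*
$$k=\Big\lfloor\log_2\frac1{4\varepsilon^*}\Big\rfloor,\qquad A=12^{d+1}k(k+1)\,l(l+1)\,a.$$
*Let $E_m$ be the event that $\|\theta-\theta^*\|<16\varepsilon^*$ for all $\theta\in\tilde\Theta_A$.*

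I.) *With probability at least $1-A$, the event $E_m$ holds for all large $m$.*

II.) *For any countable list $G_1,G_2,\dots$ of black boxes on these spaces satisfying (C), there is an enumeration of the library, depending only on the list, with the following property. If $G=G_b$ is $L$-stable at horizon $n$ and*

$$m\ge c_d\big[(\log(bn)+k)^4+a^{-4}+(L/a)^d\big],\tag{IV.5}$$

*then $\mathbb P(E_m)\ge1-A$ and $\mathbb P(\|\hat\theta-\theta^*\|\ge16\varepsilon^*)\le2A$. Here $c_d$ depends only on $d$.*

For example, list all simulators satisfying (C) that have a finite source code, in order of length. Then $\log b$ is at most a constant times the length of the code of $G$. The procedure is not told $b$.

*Proof.* Fix a nested chain of dyadic cubes containing $\theta^*$, one of each order. Call a task $(U,V,a)$ of type T3 *relevant* if its order is at most $k$ and $V$ belongs to this chain. There are at most $6^dk$ relevant tasks, and each has $a/w_\tau\le A/4$.

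Their sets $U$ cover every $\theta$ with $\|\theta-\theta^*\|\ge16\varepsilon^*$. To see this, take a nested chain for $\theta$. Since $16\varepsilon^*>2^{1-k}$, the two chains are disjoint at order $k$. At the first order where they are disjoint, they form a neighbouring pair.

Each relevant task is feasible at horizon $n$. Its cubes have side $s\ge4\varepsilon^*$, are at distance at least $s$, and lie within $4s$ of $\theta^*$. On both cubes, $\varepsilon(\theta)\le\varepsilon^*+s/4\le s/2$. By (IV.4), the test $\mathbb I\{\operatorname{dist}(\tilde\theta,V)<s/2\}$ errs with probability below $a$ at each of their points. Theorem IV.1 and a union bound now prove I.

For II, consider all $b,n$ and all tasks of type T3, with indices $q,l$, that are feasible for $G_b$ at horizon $n$. For each choose a solver in $\mathcal H_n$ by Lemma II.3. Put these solvers at the even places of the library, in order of increasing $x=bnl2^q$. Fill the remaining places with all of $\mathcal H_\infty$. There are at most $6^d2^{dq}$ pairs of order $q$, so a solver with value $x$ has index at most $4\cdot6^dx^{d+3}$.

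For a suitable $c_d$, condition (IV.5) ensures that every relevant task is active and has a solver in $\mathcal H_n$ of index at most $\exp(m^{1/4})$. It also ensures that
$$m^{-1/4}\le a/4,\qquad Lm^{-1/d}\le a/2,\qquad5me^{-\sqrt m}\le a.$$

Fix a relevant task and condition on training seeds for which its training is accurate. Then $j_\tau<\infty$, and the selected test has error at most $a+2m^{-1/4}\le3a/2$ at every inspected point.

Let $r$ be maximal with $2^{dr}\le m$. Divide each of $U$ and $V$ into $2^{dr}$ subcubes. Each subcube has side at most $m^{-1/d}$ and contains an inspected point. By stability on the subcube containing $\theta^*$, the original sample is flagged with probability at least $1-2a$.

Let $B$ be a subcube of $U$, with inspected point $u$. If resampling $i$ is flagged somewhere in $B$, then it is flagged at $u$ or its seed is exceptional for $B$. This union has probability at most $2a$, independently for different $i$. Hoeffding's inequality and a union bound over the subcubes give
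$$\sup_U\bar f_\tau\le\frac1m+2a+m^{-1/4}\le3a,$$
except with probability $me^{-\sqrt m}$.

Together with (III.3) and (III.6), this shows that $\sup_Up\le3a/w_\tau\le A$, except with probability $2a+5me^{-\sqrt m}\le3a$. Hence $\mathbb P(E_m^c)\le3\cdot6^dka\le A$. Finally, $p(\hat\theta)\ge p(\theta^*)>A$ with probability at least $1-A$. □

*Example.* Suppose that $r_n\to0$ and some estimators satisfy $\mathbb P_\theta(\|\tilde\theta_n-\theta\|\ge tr_n)\le2e^{-t^2}$ for all $\theta$ and $t>0$. Take $l=\lceil3\log_2\log(1/r_n)\rceil$ and $\varepsilon=r_n\sqrt{l+1}$, so that $A\to0$. If $m$ grows fast enough, then at every fixed level the region has radius
$$O\Big(r_n\sqrt{\log\log(1/r_n)}\Big)$$
with probability tending to one. In part II, a polynomial $m$ suffices when $L$ and $\log(1/r_n)$ are polynomially bounded in $n$.

## V. Optimization

Membership in $\tilde\Theta_\alpha$ is decided by finitely many calls, but (III.7) is a global optimization. In [5] it is approached by stochastic approximation. We now determine what such searches can achieve.

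A *finite-search estimator* is a randomized procedure that receives $n$ observations and has access to the model only through calls. It chooses the parameter, seed and length of each call adaptively, and halts almost surely. No bound on the number of calls is imposed.

### A. No Finite Search Is Universal

**Theorem V.1.** *Let $\Theta=\mathcal Q=[0,1]$, with uniform seeds, and $\mathcal X=\mathbb R^2$. For every finite-search estimator there is a jointly continuous black box for which $\theta$ is estimable, but that estimator is not consistent in probability at some parameter.*

*Proof.* For a continuous $g:[0,1]\to[0,1]$ and a nonincreasing sequence $s_t\in(0,1]$, put

$$G(\theta,\xi)_t=g(\theta)\big(\theta+(\xi-s_t)_+\big)\,(1,\theta).\tag{V.1}$$

Any nonzero observation reveals $\theta$. We use two types of model.

- In type A, $g>0$ and $s_t$ is eventually constant. The zero trajectory has positive probability under $\theta=0$ and under no other parameter.
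- In type B, $g$ has a single zero $z$, which lies in $[1/2,1]$, and $s_t\to0$. The zero trajectory has probability one under $z$ and probability zero otherwise.

In both types $\theta$ is estimable: report $0$, respectively $z$, until a nonzero observation appears.

Suppose that a finite-search estimator is consistent in all models of type A. We construct type A models $(g_i,s^i)$ and nondegenerate closed intervals $I_i$, with $g_i=2^{-i}$ on $I_i$ and $s_t^i=2^{-i}$ for large $t$. Start with $g_0\equiv1$, $s^0\equiv1$, $I_0=[1/2,1]$ and $T_{-1}=0$.

In model $i$, the zero trajectory has positive probability under $\theta=0$. On the zero sample, the estimator must therefore halt almost surely and tend to $0$ in probability. Choose $n_i>i$ such that its output on $n_i$ zero observations is below $1/4$ with probability at least $1-2^{-i}$.

This computation queries a random finite set of parameters. By Fubini's theorem, almost every point of $I_i$ is almost surely not queried. Hence we can choose an open interval $J_i\subset I_i$ of length at most $2^{-i}$ and an integer $T_i>T_{i-1}$ with the following property. With probability at least $1-2^{-i}$, no call has its parameter in $J_i$ or its length above $T_i$.

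Choose a nondegenerate closed interval $I_{i+1}\subset J_i$. Let $g_{i+1}$ equal $g_i$ outside $J_i$ and $2^{-i-1}$ on $I_{i+1}$, interpolating linearly in between. Put $s_t^{i+1}=s_t^i$ for $t\le T_i$ and $s_t^{i+1}=2^{-i-1}$ for $t>T_i$.

The functions $g_i$ converge uniformly to a function whose only zero is the point $z$ of $\bigcap_iI_i$. The sequences $s^i$ converge coordinatewise to a sequence tending to zero. The limit model is therefore of type B.

It agrees with model $i$ on every call of length at most $T_i$ with parameter outside $J_i$. Under $z$ the data are zero, so the output at sample size $n_i$ is below $1/4$ with probability at least $1-2^{1-i}$. Since $z\ge1/2$, the estimator is inconsistent. □

### B. Finite Search with a Prescribed Risk

The preceding proof exploits the obligation to be right on events of arbitrarily small probability. On compact spaces this is the only obstacle.

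**Theorem V.2.** *Let $\Theta$ be a compact metric space and $0<\delta<1$. There is a model-independent estimator $\check\theta$, using at most $2m^3$ calls, with the following property. For every black box satisfying (C) and every $\theta^*$, with probability at least $1-\delta$,*
$$\gamma(\check\theta)\to\gamma(\theta^*)\quad\text{as }\min(n,m)\to\infty,\quad\text{for every estimable }\gamma.$$

*Proof.* For each $q$, choose a task $\tau_q=(U_q,V_q,a_q)$ of type T1 with $a_q\le\delta2^{-q}$. Train the tasks with $q\le m$, and write $j_q=j_{\tau_q}$. Let $\check\theta$ maximize
$$M(\theta)=\min\big\{q+j_q:\ q\le m,\ \theta\in U_q,\ f_{\tau_q}^{(0)}=1\big\},\qquad\min\emptyset=\infty.$$
This function depends on $\theta$ only through its membership in $U_1,\dots,U_m$. It can thus be maximized over a fixed finite set of representatives, without further calls.

By Lemma III.2, almost surely $j_q\to j_q^\infty$ for all $q$. Consider the event that, in addition, every limiting test with $j_q^\infty<\infty$ is correct. That is, it flags the data if $\theta^*\in V_q$ and does not if $\theta^*\in U_q$. The two sets are disjoint for these tasks, because $a_q<1/2$. The event has probability at least $1-\sum_qa_q\ge1-\delta$, and we work on it.

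For each fixed $B$, eventually every task with $q+j_q\le B$ has $j_q=j_q^\infty$. Such a task does not contribute to $M(\theta^*)$. Therefore $M(\check\theta)\ge M(\theta^*)\to\infty$.

Let $\gamma$ be estimable and $\varepsilon>0$. Choose $(U_q,V_q)$ as in (IV.3), with $K=\Theta$. This pair is orthogonal by Theorem IV.3, so $j_q^\infty<\infty$ and its limiting test flags the data. Eventually $M\le q+j_q^\infty$ throughout $U_q$. Hence eventually $\check\theta\notin U_q$, which gives $\rho(\gamma(\check\theta),\gamma(\theta^*))<\varepsilon$. □

## VI. Conclusion

Several questions remain. Our bounds count simulator calls rather than computing time: the library search is impractical, and the enumeration in part II of Theorem IV.5 is not claimed to be computable. We have not shown that the logarithmic factors in that theorem are necessary. The minimum rank estimate is proved consistent in probability only, whereas the regions contract almost surely.

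We have shown that, for almost surely continuous simulators on locally compact parameter spaces, resampling and ranking can learn every continuous feature of the parameter that any method can learn from one trajectory. One ranking function does this for all such models, with exact coverage and an arbitrarily slowly growing budget. A finite search cannot give the same universal guarantee for point estimation, although on compact spaces it can fail with as small a probability as the user prescribes.
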